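# Tight dimension-free evaluation complexity of the low order-value optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the mean of the $q$ smallest among $m>q$ functions with $L$-Lipschitz gradients, counting evaluations of individual functions. Let $\Delta$ bound the initial optimality gap. We prove that, in sufficiently high dimension and for $L\Delta\epsilon^{-2}$ above an absolute constant, the randomized complexity of finding a weakly or a strongly critical point with precision $\epsilon$ is
$$\Theta\big(m+\sqrt{m(m-q)}\,L\Delta\epsilon^{-2}\big).$$
Thus, in high dimension, variance reduction gains at most a constant factor once a fixed fraction of the data is discarded. If fixed fractions are both discarded and retained, and $m/\log^2m$ is large compared with $L\Delta\epsilon^{-2}$, this holds even for convex functions. The upper bound allows convex constraints. It uses a combinatorial subproblem, which can be replaced by sorting if one accepts a nearly active piece with small gradient. We also give a better upper bound for problems with few variables.

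**Keywords:** Low order-value optimization, trimmed losses, evaluation complexity, lower bounds, variance reduction.

**Mathematics Subject Classification:** 90C30, 90C26, 90C60, 68Q25.

## 1 Introduction

Given $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, the low order-value optimization (LOVO) problem [3] asks for a point at which the sum of the $q$ smallest functional values is least. When $f_i$ measures the misfit of the $i$th observation, this fits a model while discarding $o=m-q$ outliers, as in least trimmed squares [15]. The objective is the minimum of $\binom mq$ smooth pieces. A point is weakly critical if it is stationary for some active piece, and strongly critical if it is stationary for all of them.

In [2], Álvarez, Birgin, and Martínez showed that an approximate strongly critical point can be found in $O(\epsilon^{-2})$ iterations. Each iteration evaluates every $f_i$, so the total is $O(m\epsilon^{-2})$ evaluations. For $q=m$ this is wasteful. Recursive gradient estimators [8, 11] reduce the count to $O(m+\sqrt m\,\epsilon^{-2})$, which was recently shown to be optimal when each $\nabla f_i$ is Lipschitz [13]. For $q<m$, Aravkin and Davis [4] obtained $O(m+m^{2/3}\epsilon^{-2})$ for a different task, namely approximate stationarity jointly in $x$ and a vector of weights. Their weights need not select the smallest values: every feasible weight vector has residual at most $\epsilon$ once $|f_i(x)|\le\sqrt m\,\epsilon$ for all $i$.

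In this paper we determine how much of the data has to be examined to reach criticality in the sense of [2, 3]. We divide the objective by $q$, assume that the gradients are $L$-Lipschitz and that the initial gap is at most $\Delta$, and write $N=L\Delta\epsilon^{-2}$. The lower bounds require $N$ to exceed an absolute constant.

1. For every $1\le q<m$, the complexity in high dimension is $\Theta(m+\sqrt{mo}\,N)$ (Corollary 5.1). A bounded number of outliers therefore costs only a constant factor. When $o$ is proportional to $m$, no randomized method improves the dimension-free order $m\epsilon^{-2}$ of [2].
2. If $q$ and $o$ are both proportional to $m$, $n\ge m$, and $m$ exceeds a constant multiple of $N\log^2m$, then order $mN$ is necessary even for convex $f_i$ (Theorem 5.2).
3. High dimension is essential. For $q\ge m/2$, $O(m+\sqrt m\,(o\,n\log m)^{1/4}N)$ evaluations suffice (Theorem 4.1).

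Our algorithms know $L$ and $\Delta$, and we bound evaluations rather than arithmetic. Theorem 3.2 gives a variant without combinatorial subproblems for a relaxed form of weak criticality, which the lower bound in item 1 also covers.

Several tools are borrowed. We use the gradient estimator of [8, 11], nearly active pieces as in [12], multilevel sampling [9], relative deviation bounds in the spirit of [10], and the variational formula of [14]. Chains of randomly oriented links are standard in lower bounds [6, 16], and links hidden in random components were used in [7] for a maximum of convex functions. What is specific to LOVO is that small, hidden changes in functional values can switch large gradients on and off.

Section 2 sets up the problem. Section 3 gives the dimension-free upper bound, and Section 4 treats the case of few variables. The lower bounds are proved in Section 5. Section 6 lists open questions.

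**Notation.** $\|\cdot\|$ is the Euclidean norm, $P_\Omega$ is the projection onto $\Omega$, $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, and $\triangle$ is symmetric difference. $\operatorname{Top}_s(a_i)$ is the sum of the $s$ largest of $a_1,\dots,a_m$. Logarithms are natural, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Problem definition and preliminaries

Let $\Omega\subseteq\mathbb R^n$ be closed and convex, $x^0\in\Omega$, and $1\le q<m$. For $C\subset[m]$ with $|C|=q$, let $F_C=\frac1q\sum_{i\in C}f_i$. The problem is
$$\text{Minimize } F(x):=\min_{|C|=q}F_C(x)\ \text{ subject to } x\in\Omega .$$

**Assumption A1.** *Each $f_i$ is differentiable on an open set containing $\Omega$, and $\nabla f_i$ is $L$-Lipschitz on $\Omega$.*

**Assumption A2.** *$F(x^0)-\inf_\Omega F\le\Delta$.*

An *evaluation* returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$ and one point $x$, as in [1]. An algorithm chooses its queries and its output as arbitrary measurable functions of the previous answers and a random seed.

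For $\delta\ge0$, define
$$I_\delta(x)=\{C\mid F_C(x)\le F(x)+\delta\},\qquad \pi_C(x)=L\,\big\|P_\Omega\big(x-\tfrac1L\nabla F_C(x)\big)-x\big\| .$$
If $\Omega=\mathbb R^n$, then $\pi_C=\|\nabla F_C\|$. We call $x$ *$(\epsilon,\delta)$-weakly critical* if $\pi_C(x)\le\epsilon$ for some $C\in I_\delta(x)$, and *$(\epsilon,\delta)$-strongly critical* if this holds for all $C\in I_\delta(x)$. Up to scaling, $\delta=0$ gives the notions of [2]. Increasing $\delta$ relaxes the weak notion and strengthens the strong one. Throughout,
$$o=m-q,\qquad s=\min\{q,o\},\qquad N=\frac{L\Delta}{\epsilon^2},\qquad r=\frac{\epsilon}{600L},\qquad \delta_*=\frac{\epsilon r}2=\frac{\epsilon^2}{1200L}.$$
Considering separately $q\ge m/2$ and $q<m/2$, we see that
$$\sqrt{mo}\le m\sqrt{s/q}\le\sqrt{2mo}. \tag{1}$$

The two cases can be treated together. Let $W\subset[m]$ with $|W|=s$. If $q\ge m/2$, put $A=\frac1q\sum_{i=1}^m f_i$, $h_i=f_i$, and $C(W)=[m]\setminus W$. Otherwise, put $A=0$, $h_i=-f_i$, and $C(W)=W$. Then
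$$F_{C(W)}=A-\frac1q\sum_{i\in W}h_i,\qquad F=A-\frac1q\operatorname{Top}_s(h_i). \tag{2}$$
Finally, let $\psi_C(x)=\max\{-\nabla F_C(x)^Td\mid \|d\|\le r,\ x+d\in\Omega\}$.

**Lemma 2.1.** *If $x\in\Omega$ and $\psi_C(x)\le\epsilon r$, then $\pi_C(x)\le\epsilon$.*

*Proof.* Let $d=P_\Omega(x-\nabla F_C(x)/L)-x$. The projection inequality gives $-\nabla F_C(x)^Td\ge L\|d\|^2$. If $\pi_C(x)>\epsilon$, then $\|d\|>r$. The feasible step $rd/\|d\|$ then shows that $\psi_C(x)\ge rL\|d\|>\epsilon r$. □

## 3 First-order method with a dimension-free bound

The method evaluates all the functions once every $K$ iterations. In between, it tracks $\nabla A$ by sampling and replaces each $h_i$ by its last linearization.

**Algorithm 3.1:** Let an integer $K\ge1$ be given. Set $k_{\max}=\lceil\Delta/(Lr^2)\rceil$ and $k\leftarrow0$.

**Step 1.** If $K$ divides $k$, evaluate all the functions at $x^k$, and set $\bar x=x^k$ and $v^k=\nabla A(x^k)$. Otherwise, set $v^k=0$ if $q<m/2$. If $q\geq m/2$, draw $i_1,\dots,i_K$ independently and uniformly from $[m]$ and set
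$$v^k=v^{k-1}+\frac m{qK}\sum_{j=1}^K\big(\nabla f_{i_j}(x^k)-\nabla f_{i_j}(x^{k-1})\big).$$

**Step 2.** Define $\ell_i(x)=h_i(\bar x)+\nabla h_i(\bar x)^T(x-\bar x)$ and $\widehat H_k(x)=\frac1q\operatorname{Top}_s(\ell_i(x))$.

**Step 3.** Let $x^{k+1}$ be a global minimizer of $(v^k)^Tx-\widehat H_k(x)$ on $B_k=\{x\in\Omega\mid\|x-x^k\|\le r\}$.

**Step 4.** Set $k\leftarrow k+1$. If $k<k_{\max}$, go to Step 1. Otherwise, return $x^{\hat k}$, with $\hat k$ uniform in $\{0,\dots,k_{\max}-1\}$.

**Remark.** Step 3 requires no evaluations. Like Step 1 of the algorithms in [2], it may require examining $\binom mq$ pieces.

The model $\widehat H_k$ approximates
$$H_k(x)=\tfrac1q\operatorname{Top}_s\big(h_i(x^k)+\nabla h_i(x^k)^T(x-x^k)\big).$$
The next lemma allows other models, since it will be used again in Section 4.

**Lemma 3.1.** *Let A1 and A2 hold. Suppose that Step 2 supplies continuous models with $\mathbb E\max_{B_k}|\widehat H_k-H_k|\le44Lr^2$ for all $k$. Then the output is $(\epsilon,\delta_*)$-strongly critical with probability at least $2/3$.*

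*Proof.* Between two full evaluations, $v^k-\nabla A(x^k)$ is a martingale starting at zero. If $q\ge m/2$, each of its fewer than $K$ increments has second moment at most $(m/q)^2L^2r^2/K\le4L^2r^2/K$. If $q<m/2$, it vanishes. Hence
$$\mathbb E\|v^k-\nabla A(x^k)\|\le2Lr. \tag{3}$$

By (2),
$$M_k(x):=\min_C\big\{F_C(x^k)+\nabla F_C(x^k)^T(x-x^k)\big\}=A(x^k)+\nabla A(x^k)^T(x-x^k)-H_k(x).$$
Define
$$\chi_k:=F(x^k)-\min_{B_k}M_k=\max_C\big\{\psi_C(x^k)-F_C(x^k)+F(x^k)\big\}\ge0 .$$
Up to an additive constant, the objective of Step 3 differs from $M_k$ on $B_k$ by at most
$$E_k=r\|v^k-\nabla A(x^k)\|+\max_{B_k}|\widehat H_k-H_k|,$$
and $\mathbb EE_k\le46Lr^2$. By A1,
$$F(x^{k+1})\le M_k(x^{k+1})+\tfrac12Lr^2\le F(x^k)-\chi_k+2E_k+\tfrac12Lr^2 .$$
Summing over $k$ gives $\mathbb E\chi_{\hat k}\le\Delta/k_{\max}+93Lr^2\le100Lr^2=\epsilon r/6$. By Markov's inequality, $\chi_{\hat k}\le\epsilon r/2$ with probability at least $2/3$. In that event, $\psi_C(x^{\hat k})\le\epsilon r$ for every $C\in I_{\delta_*}(x^{\hat k})$, and Lemma 2.1 applies. □

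**Theorem 3.1.** *Let A1 and A2 hold, and take $K=\lfloor\sqrt{q/s}\rfloor$. Algorithm 3.1 makes $O(m+\sqrt{mo}\,N)$ evaluations, and its output is $(\epsilon,\delta_*)$-strongly critical with probability at least $2/3$.*

*Proof.* Every $x\in B_k$ satisfies $\|x-\bar x\|\le Kr$. So the linearizations of $h_i$ at $\bar x$ and at $x^k$ differ on $B_k$ by at most $\frac L2(K^2+1)r^2\le LK^2r^2$. Therefore $|\widehat H_k-H_k|\le(s/q)LK^2r^2\le Lr^2$, and Lemma 3.1 applies.

A block of $K$ iterations costs at most $m+2K^2\le3m$ evaluations. The total is at most $3m\lceil k_{\max}/K\rceil$, and (1) completes the proof. □

If one nearly active piece is enough, Step 3 can be replaced by the following.

**Step 3′.** Let $W_k$ index the $s$ largest values $\ell_i(x^k)$, and put $g^k=v^k-\frac1q\sum_{i\in W_k}\nabla h_i(\bar x)$. Let $x^{k+1}$ minimize $(g^k)^Tx$ on $B_k$.

When $\Omega=\mathbb R^n$, this is a normalized gradient step, and an iteration takes $O(mn+m\log m)$ operations.

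**Theorem 3.2.** *Let A1 and A2 hold, and take $K=\lfloor\sqrt{q/s}\rfloor$. With Step 3′, the algorithm makes $O(m+\sqrt{mo}\,N)$ evaluations, and its output is $(\epsilon,\delta_*)$-weakly critical with probability at least $2/3$.*

*Proof.* The count is unchanged. Let $C_k=C(W_k)$. Since $|\ell_i(x^k)-h_i(x^k)|\le LK^2r^2/2$, we have
$$F_{C_k}(x^k)-F(x^k)\le(s/q)LK^2r^2\le Lr^2\le\delta_* .$$
By (3), $\gamma_k=\|g^k-\nabla F_{C_k}(x^k)\|$ has expectation at most $2Lr+(s/q)LKr\le3Lr$. Moreover,
$$F(x^{k+1})\le F_{C_k}(x^{k+1})\le F(x^k)-\psi_{C_k}(x^k)+2r\gamma_k+\tfrac32Lr^2 .$$
Summing gives $\mathbb E\psi_{C_{\hat k}}(x^{\hat k})\le9Lr^2\le\epsilon r/3$. The result follows from Markov's inequality and Lemma 2.1. □

## 4 First-order method for the case of few variables

Let $\nu=(n+4)\log(2m+1)$. When $\nu\le s$, full evaluations can be made less frequent by correcting the old linearizations with samples on several time scales.

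Let $K=2^J$ be the largest power of two with $K^2\le q/\sqrt{\nu s}$. At iteration $k$, for $0\le j\le J$, put $k_j=2^j\lfloor k/2^j\rfloor$ and
$$\ell_{ij}(x)=h_i(x^{k_j})+\nabla h_i(x^{k_j})^T(x-x^{k_j})-(4^j-1)Lr^2 .$$
For $j<J$, put $b_j=\lceil m(2^j/K)^{3/2}\rceil$ and
$$D_{ij}(x,\tau)=(\ell_{ij}(x)-\tau)_+-(\ell_{i,j+1}(x)-\tau)_+ .$$

**Algorithm 4.1:** Run Algorithm 3.1 with this $K$ and with Step 2 replaced as follows.

**Step 2′.** For each $j<J$ such that $2^j$ divides $k$, draw a new multiset $\mathcal S_j$ of $b_j$ independent uniform indices, and evaluate the corresponding functions at $x^{k_j}$ and $x^{k_{j+1}}$. Keep the other samples. Define $\widehat H_k(x)=\frac1q\min_{\tau\in\mathbb R}\widehat\Phi(x,\tau)$, where
$$\widehat\Phi(x,\tau)=s\tau+\sum_{i=1}^m(\ell_{iJ}(x)-\tau)_++\sum_{j<J}\frac m{b_j}\sum_{i\in\mathcal S_j}D_{ij}(x,\tau).$$

Since $\widehat\Phi\to\infty$ as $|\tau|\to\infty$, locally uniformly in $x$, this model is well defined and continuous.

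**Lemma 4.1.** *If A1 holds and $\nu\le s$, then $\mathbb E\max_{B_k}|\widehat H_k-H_k|\le44Lr^2$ for all $k$.*

*Proof.* For $x\in B_k$ we have $\|x-x^{k_j}\|\le2^jr$. By A1, $\ell_{ij}(x)-\ell_{i,j+1}(x)$ lies within $\frac52 4^jLr^2$ of $3\cdot4^jLr^2$. Consequently, on $B_k$,
$$D_{ij}=\min\{(\ell_{ij}-\tau)_+,\ \ell_{ij}-\ell_{i,j+1}\}\in[0,\mu_j],\qquad \mu_j:=6\cdot4^jLr^2 . \tag{4}$$

Let $\mathcal U_j$ be the family of sets
$$\{i\mid\ell_{ij}(x)-\tau>u,\ \ \ell_{ij}(x)-\ell_{i,j+1}(x)>u\},\qquad(x,\tau,u)\in\mathbb R^{n+2}.$$
This family is determined before $\mathcal S_j$ is drawn. It is defined by $2m$ open half-spaces of $\mathbb R^{n+2}$, so $|\mathcal U_j|\le\sum_{l\le n+2}\binom{2m}{l}\le(2m+1)^{n+2}$.

For $U\in\mathcal U_j$, let $X_U$ be $m/b_j$ times the number of sampled indices in $U$. Let $\alpha=\sqrt{\nu/s}\le1$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
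$$\big|X_U-|U|\big|\le\sqrt{\frac{2tm|U|}{b_j}}+\frac{2tm}{3b_j}\le\alpha|U|+\frac{2tm}{\alpha b_j}.$$
Put $Z_j=\max_U\big(|X_U-|U||-\alpha|U|\big)_+$. A union bound and integration in $t$ give
$$\mathbb EZ_j\le\frac{2m}{\alpha b_j}\big(1+\log(2|\mathcal U_j|)\big)\le2\sqrt{\nu s}\,(K/2^j)^{3/2}.$$

Now fix $x\in B_k$ and let $\Phi(\tau)=s\tau+\sum_i(\ell_{i0}(x)-\tau)_+$. By telescoping, $\Phi$ is obtained from $\widehat\Phi$ by replacing each sampled estimate with the full sum $\sum_iD_{ij}$. By (4), $D_{ij}=\int_0^{\mu_j}\mathbf 1[D_{ij}>u]\,du$, and $\{i\mid D_{ij}>u\}\in\mathcal U_j$ for $u\ge0$. Hence
$$|\widehat\Phi-\Phi|\le\sum_{j<J}\Big(\alpha\sum_iD_{ij}+\mu_jZ_j\Big).$$
Let $W$ index the $s$ largest values $\ell_{i0}(x)$, and put $R(\tau)=\sum_{i\notin W}(\ell_{i0}(x)-\tau)_+$. Use $D_{ij}\le\mu_j$ for $i\in W$, and $\sum_jD_{ij}\le(\ell_{i0}-\tau)_+$ for $i\notin W$. This gives
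$$|\widehat\Phi-\Phi|\le R(\tau)+Y,\qquad Y:=\sum_{j<J}\mu_j(\alpha s+Z_j).$$

For all $\tau$ we have $\Phi(\tau)\ge qH_k(x)+R(\tau)$. At $\tau=\min_{i\in W}\ell_{i0}(x)$ we have $R(\tau)=0$ and $\Phi(\tau)=qH_k(x)$. It follows that $q|\widehat H_k(x)-H_k(x)|\le Y$. Finally, $Y$ does not depend on $x$, and
$$\mathbb EY\le18\sqrt{\nu s}\,Lr^2K^{3/2}\sum_{j<J}2^{j/2}\le44\sqrt{\nu s}\,K^2Lr^2\le44\,qLr^2 .\qquad\square$$

**Theorem 4.1.** *Let A1 and A2 hold. An $(\epsilon,\delta_*)$-strongly critical point can be found with probability at least $2/3$ using*
$$O\big(m+m\,q^{-1/2}(s\,n\log m)^{1/4}N\big)$$
*evaluations.*

*Proof.* If $\nu>s$, this follows from Theorem 3.1 and (1). Otherwise, use Algorithm 4.1, which is correct by Lemmas 3.1 and 4.1. A block of $K$ iterations costs at most
$$3m+\sum_{j<J}\frac K{2^j}\,2b_j\le3m+2m\sum_{j<J}(2^j/K)^{1/2}+4K\le12m$$
evaluations, and $K\ge\frac12q^{1/2}(\nu s)^{-1/4}$. □

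## 5 Lower bounds

In this section $\Omega=\mathbb R^n$ and $x^0=0$. Symbols that were local to the algorithms are given new meanings.

The hard instances have $T$ stages. To pass stage $t$, an algorithm must bring a block $y$ of variables close to a point that encodes a hidden set $W_t$ of $k$ indices. The trimmed objective pushes $y$ toward that point, but one evaluation reveals only whether one index belongs to $W_t$. Once the point is found, a block $z_t$ can travel a distance of order $\sqrt{q/k}$. This is enough to replace $W_t$ by $W_{t+1}$ without violating A1.

### 5.1 The construction

Let $k,h,T$ be positive integers, $K\ge1$, $p=kh$, and $h_0=11^5$. Given a matrix $B\in\mathbb R^{d_1\times p}$ with columns $b_i$, put $b_W=k^{-1/2}\sum_{i\in W}b_i$ for $W\subseteq[p]$. We use one of two settings.

- **Setting I.** $\mathcal W$ is the family of $k$-subsets of $[p]$, and $\frac12\|v\|\le\|Bv\|\le2\|v\|$ for every $v$ with at most $2k$ nonzero entries. Such a matrix exists with $d_1=O(k\log 2p)$ [5, Thm. 5.2].
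- **Setting II.** $\mathcal W$ is the family of all subsets of $[p]$, $B$ is the identity, and $h=h_0$.

In both settings, for $W,W'\in\mathcal W$,
$$\frac{|W\triangle W'|}{4k}\le\|b_W-b_{W'}\|^2\le\frac{4|W\triangle W'|}k,\qquad\|b_W\|^2\le\frac{4|W|}k\le 4h_0. \tag{5}$$

Split $[p]$ into $k$ groups of size $h$, and let $d_2=\lceil8\log(20pT^2)\rceil$. For $t\in[T]$, let $W_t$ contain one uniformly chosen index from each group, and let $u_t$ be uniform in $\{\pm d_2^{-1/2}\}^{d_2}$. All these choices are independent. Put $y_t=b_{W_t}$.

The variable is $x=(y,z_1,\dots,z_T)$, with $y\in\mathbb R^{d_1}$ and $z_t\in\mathbb R^{d_2}$. Define
$$\beta_t=\sqrt{1+\|z_t\|^2},\qquad\zeta_t=2u_t^Tz_t-\beta_t .$$
With derivatives taken in $z_t$, direct computation gives
$$\begin{gathered}\|\nabla\zeta_t\|\le3,\qquad u_t^T\nabla\zeta_t\ge1,\qquad z_t^T\nabla\zeta_t=\zeta_t+1/\beta_t,\\ \|\nabla^2\zeta_t\|\le1/\beta_t,\qquad-3\|z_t\|-1\le\zeta_t\le\beta_t .\end{gathered} \tag{6}$$

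Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$V(\zeta)=\int_{-\infty}^\zeta\sigma(\xi)\,\sigma(2K+1-\xi)\,d\xi,\qquad\varphi(\zeta)=2\int_{-\infty}^\zeta\sigma(\xi+5)\,\sigma(2-\xi)\,d\xi .$$
Then $0\le V\le3K$, $V=0$ on $(-\infty,0]$, and $V'=1$ on $[1,2K]$. Also $0\le\varphi\le14$, and $\varphi'=2$ on $[-4,1]$. Let
$$a_t=\sigma(\zeta_t/K-1)\ \ (t<T),\qquad a_T=0,\qquad\omega_t=(1-a_t)\prod_{j<t}a_j,$$
$$\theta_t(y)=\sigma\big(2-256\|y-y_t\|^2\big).$$
The $\omega_t$ are nonnegative and sum to one. With $\Lambda=10^4$ and $\Gamma=2+(14+\Lambda)\|\sigma'\|_\infty$, set
$$U=\tfrac12\|y\|^2+\sum_t\big(\beta_t-1-\Gamma V(\zeta_t)\big)-\sum_t\omega_t\,\theta_t(y)\,\varphi(\zeta_t),$$
$$e_i=\sqrt k\,b_i^Ty+\Lambda\Big(\sum_t\omega_t\mathbf 1[i\in W_t]-\tfrac12\Big),\qquad i\in[p].$$
Since $|W_t|=k$, the sum $E=\sum_ie_i$ is an affine function of $y$ that does not depend on the random data. The pieces of our objectives will be
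$$G_W=U-\frac1k\sum_{i\in W}e_i=U-b_W^Ty-\frac\Lambda k\sum_t\omega_t|W\cap W_t|+\frac{\Lambda|W|}{2k}. \tag{7}$$
Put $G=\min_{W\in\mathcal W}G_W$. We have $G(0)\le G_{W_1}(0)\le0$ and, by (5), $G\ge-2h_0-3\Gamma KT-14-\Lambda$. Hence
$$G(0)-\inf G=O(KT). \tag{8}$$

**Lemma 5.1.** *Everywhere, $\|\nabla^2U\|=O(1)$ and $\|\nabla^2e_i\|=O(K^{-2})$. If $T=1$, then $e_i$ is affine.*

*Proof.* Since $1-\sigma\ge0$, we have $(\sigma')^2\le2\|\sigma''\|_\infty(1-\sigma)$. Also, $\beta_t\ge K$ wherever $\sigma'(\zeta_t/K-1)\ne0$. By (6),
$$\|\nabla a_t\|^2=O(K^{-2})(1-a_t),\qquad\|\nabla^2a_t\|=O(K^{-2}).$$

For constants $c_t$ in an interval of length $\lambda$, consider $P=\sum_tc_t\omega_t$ as a multilinear function of $a_1,\dots,a_{T-1}$. Then $\partial_tP=(R_t-c_t)\prod_{l<t}a_l$, where $R_t$ is a convex combination of $c_{t+1},\dots,c_T$ whose weights do not involve $a_1,\dots,a_t$. Thus, for $j<t$,
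$$|\partial_tP|\le\lambda\prod_{l<t}a_l,\qquad|\partial_j\partial_tP|\le\lambda\prod_{l<t,\ l\ne j}a_l,\qquad\partial_t^2P=0. \tag{9}$$
Moreover,
$$\sum_t(1-a_t)\prod_{l<t}a_l\le1,\qquad\sum_{j<t}(1-a_j)(1-a_t)\prod_{l<t,\ l\ne j}a_l\le1 .$$
Indeed, for independent trials with success probabilities $a_l$, the summands are the probabilities that the first failure, or the first two failures, occur at the indicated positions.

The first inequality gives $\|\nabla_xP\|=O(\lambda/K)$. The second bounds the Frobenius norm of the off-diagonal blocks of $\nabla_x^2P$ by $O(\lambda/K^2)$. The diagonal blocks are $\partial_tP\,\nabla^2a_t$. Hence $\|\nabla_x^2P\|=O(\lambda/K^2)$, which proves the bound on $e_i$. If $T=1$, then $\omega_1=1$ and $e_i$ is affine.

The first two terms of $U$ have a block diagonal Hessian with bounded blocks. The functions $c_t(x)=\theta_t(y)\varphi(\zeta_t)$ have uniformly bounded derivatives of orders $0$, $1$, and $2$. Along a unit direction,
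$$\Big(\sum_t\omega_tc_t\Big)''=\sum_t\omega_t''c_t+2\sum_t\omega_t'c_t'+\sum_t\omega_tc_t'' .$$
The first two sums are $O(1)$ by the bounds on $P$, applied with the coefficients frozen at the current point. The third is a convex combination of bounded numbers. □

The next lemma excludes critical points until the last stage has been passed.

**Lemma 5.2.** *If $\zeta_T(x)<0$, there is a unit vector $v$, supported on one block of variables, such that $v^T\nabla G_W(x)\ge1/32$ for every $W\in\mathcal W$ with $G_W(x)\le G(x)+1$.*

*Proof.* Let $t$ be the first index with $\zeta_t<2K$, and let $D=\|y-y_t\|$. Then $a_j=1$ for $j<t$. In particular, $\omega_t=1$ if $\zeta_t<1$.

*Case 1: $\zeta_t<1$ and $D\ge1/16$.* Let $\rho=\|b_W-y_t\|$. By (7) and (5),
$$1\ge G_W-G_{W_t}=\frac\Lambda{2k}|W\triangle W_t|-(b_W-y_t)^Ty\ge\frac\Lambda8\rho^2-\rho(D+2).$$
If $\rho>D/2\ge1/32$, then $D+2<66\rho$ and $1<1024\rho^2$. This would give $\Lambda/8<1090$, which is false. So $\rho\le D/2$. Take $v=(y-y_t)/D$ in the block $y$. Since $v^T\nabla\theta_t\le0$ and $\varphi\ge0$,
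$$v^T\nabla G_W\ge v^T(y-b_W)\ge D-\rho\ge1/32 .$$

*Case 2: $\zeta_t\ge1$ or $D<1/16$.* By (7), $\nabla_{z_t}G_W=z_t/\beta_t-\alpha\nabla\zeta_t$, where
$$\alpha=\Gamma V'(\zeta_t)+\omega_t\theta_t\varphi'(\zeta_t)+\alpha_0$$
and $\alpha_0$ arises from differentiating $a_t$. By (9) with $\lambda=14+\Lambda$, we have $|\alpha_0|\le\Gamma-2$. If $\zeta_t\ge1$, then $V'(\zeta_t)=1$. If $\zeta_t<1$, then $\alpha_0=0$ and $\omega_t=\theta_t=1$. In both situations $0\le\alpha\le2\Gamma$, and $\alpha\ge2$ provided $\zeta_t\ge-4$. We choose $v$ in the block $z_t$, using (6).

- If $\zeta_t<-4$, then $\|z_t\|>1$ and $z_t^T\nabla\zeta_t<0$. So $v=z_t/\|z_t\|$ gives $v^T\nabla G_W\ge1/\sqrt2$.
- If $\|z_t\|\ge12\Gamma K$, then $\alpha z_t^T\nabla\zeta_t\le6\Gamma K\le\|z_t\|/2$. The same $v$ gives $v^T\nabla G_W\ge1/\sqrt2-1/2$.
- Otherwise, $v=-u_t$ gives $v^T\nabla G_W\ge\alpha-1\ge1$. □

Call an instance *admissible* if each $f_i$ is the sum of $U$, a fixed multiple of at most one $e_j$, and a fixed function. Here "fixed" means not depending on the random data. We say that a query to such an $f_i$ *tests* the index $j$.

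**Lemma 5.3.** *Suppose that an algorithm makes at most $Q$ evaluations on an admissible instance, where either $Q<T$, or $h\ge h_0$ and $Q\le pT/440$. Then its output satisfies $\zeta_T<0$ with probability at least $3/4$.*

*Proof.* By conditioning on the seed, we may assume that the algorithm is deterministic. Let $f_i^{[t]}$ be obtained from $f_i$ by replacing $a_j$ and $V(\zeta_j)$ by zero for all $j\ge t$. It depends only on $(W_j,u_j)_{j\le t}$ and has two properties.

(a) If $\zeta_j(x)<0$ for all $j\ge t$, then $f_i^{[t]}=f_i$ near $x$.

(b) If $\|y-y_t\|>1/8$, then $f_i^{[t]}$ is determined near $x$ by $(W_j,u_j)_{j<t}$ and by whether the tested index lies in $W_t$.

Consider a simulated run that starts at stage $1$ and answers queries at stage $t$ with $f_i^{[t]}$. A query with $\|y-y_t\|\le1/8$ is a *hit*. After a hit is answered, stage $t+1$ begins. At stage $T+1$, the true functions are used.

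*The simulation is faithful.* Fix $j\le T$. Whether a given query, or the output, is produced at a stage $t\le j$ does not depend on $u_j$. By (b), on that event the point itself does not depend on $u_j$ either. Since $\zeta_j\ge0$ implies $u_j^Tz_j>\|z_j\|/2$, Hoeffding's inequality shows that the point is produced at such a stage and has $\zeta_j\ge0$ with probability at most $e^{-d_2/8}$.

There are at most $Q+1\le pT$ points and $T$ values of $j$. By (a), outside an event of probability at most $1/20$, the simulated and true runs coincide, and an output produced at a stage $t\le T$ has $\zeta_T<0$.

It remains to show that the simulated run completes all stages with probability at most $1/10$. This is clear if $Q<T$, so assume $h\ge h_0$.

*Most stages are long.* Let $\eta=1/220$, $R=\lfloor\eta p\rfloor$, and $J=\lceil k/2\rceil$. Call a stage *short* if it ends within its first $R$ queries. Condition on $(W_j,u_j)_{j<t}$. This fixes the run before stage $t$ and leaves $W_t$ uniform.

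Call a query of stage $t$ *positive* if it tests an element of $W_t$ not previously tested in that stage. By (b), each query of the stage is determined by the positions of the positive queries before it. Any $J$ given distinct indices all belong to $W_t$ with probability at most $h^{-J}$. So the probability of at least $J$ positive queries among the first $R$ is at most
$$\binom RJh^{-J}\le\Big(\frac{eR}{Jh}\Big)^J\le2e\eta .$$

If a short stage has fewer than $J$ positive queries, its last query belongs to a fixed list of size at most
$$R\sum_{j<J}\binom Rj\le\eta kh\sum_{j<J}\frac{(kh)^j}{j!}\le\eta ke^kh^J .$$
By (5), two values of $W_t$ for which the same query is a hit differ in at most $k/8$ groups. Thus a given query is a hit for at most $2^kh^{\lfloor k/8\rfloor}$ of the $h^k$ possible values. This second event therefore has probability at most
$$\eta k(2e)^kh^{J+\lfloor k/8\rfloor-k}.$$
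For $k=1$ this equals $2e\eta$. For $k\ge2$ we have $J\le2k/3$, so it is at most $\eta\,11^kh^{-k/5}\le\eta$.

Hence each stage is short with probability at most $4e\eta\le1/20$. Completing all stages with $Q\le\eta pT/2$ queries requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $1/10$. □

### 5.2 The general case

**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\kappa\in[s]$, $N\ge c_1$, and $n\ge c_1(\kappa+N)\log(mN)$. Suppose that an algorithm returns an $(\epsilon,\epsilon^2/L)$-weakly critical point with probability at least $1/2$ on every unconstrained instance satisfying A1 and A2. Then, in the worst case, it makes at least*
$$c_2\big(m+m\sqrt{\kappa/q}\;N\big)$$
*evaluations.*

*Proof.* Use Setting I with $k=\lceil\kappa/(2h_0)\rceil$ and $h=\lfloor m/(2k)\rfloor$. Then $k\le s$ and $m/4\le p\le m/2$. Moreover, $h\ge h_0$ if $m\ge4h_0$.

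*The instance.* If $q\ge m/2$, put $\ell=p-k$, $\iota=1$, and $g_i=\frac qke_i$ for $i\le p$. Otherwise, put $\ell=k$, $\iota=0$, and $g_i=-\frac qke_i$ for $i\le p$. In both cases $\ell\le q$ and $p-\ell\le o$. Split the remaining indices into sets $I_-$ and $I_+$ of sizes $q-\ell$ and $o-p+\ell$. With
$$M(y)=\|y\|^2+q^2+q\Lambda+2q,$$
put $g_i=-M$ on $I_-$ and $g_i=M$ on $I_+$. Define the admissible instance
$$f_i=g_i+U-\frac\iota kE+\frac{q-\ell}qM,\qquad i\in[m].$$

For $i\le p$, we have $|g_i|\le2q\|y\|+q\Lambda\le M-2q$. If $C$ meets $I_+$ or does not contain $I_-$, a single exchange therefore lowers $F_C(x)$ by at least $2$. So every $C\in I_1(x)$ consists of $I_-$ and $\ell$ indices of $[p]$. For sets of this form, $F_C=G_W$, where $W=[p]\setminus C$ if $q\ge m/2$ and $W=[p]\cap C$ otherwise. Hence $F=G$, and Lemma 5.2 gives
$$\|\nabla F_C(x)\|\ge1/64\quad\text{whenever }\zeta_T(x)<0\text{ and }C\in I_1(x). \tag{10}$$

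*Scaling.* If $K=\sqrt{q/k}$ or $T=1$, Lemma 5.1 and (8) provide absolute constants $L_1,\Delta_1\ge1$ such that $\|\nabla^2f_i\|\le L_1$ and $F(0)-\inf F\le\Delta_1KT$. Let $\lambda=128L_1\epsilon/L$, and replace $f_i$ by $(L\lambda^2/L_1)f_i(\cdot/\lambda)$. Then A1 holds. Gradients are multiplied by $128\epsilon$, and values by $2^{14}L_1\epsilon^2/L\ge\epsilon^2/L$. By (10), no $x$ with $\zeta_T(x/\lambda)<0$ is $(\epsilon,\epsilon^2/L)$-weakly critical.

Assumption A2 holds if $KT\le N/c_0$, where $c_0=2^{14}L_1\Delta_1$. Take $c_1\ge c_0$. If $N/c_0\ge\sqrt{q/k}$, choose $K=\sqrt{q/k}$ and $T=\lfloor N/(c_0K)\rfloor$. Otherwise, choose $K=T=1$. In both cases,
$$KT\le N/c_0,\qquad T\ge\max\Big\{1,\ \frac N{2c_0}\sqrt{k/q}\Big\}. \tag{11}$$

The construction uses $d_1+Td_2=O((\kappa+N)\log(mN))$ variables, and we let the functions be constant in any others. By Lemma 5.3, the algorithm needs more than $pT/440\ge mT/1760$ evaluations if $m\ge4h_0$, and at least $T\ge mT/(4h_0)$ otherwise. The result follows from (11) and $k\ge\kappa/(2h_0)$. □

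**Corollary 5.1.** *Let $1\le q<m$, $0\le\delta\le\delta_*$, $N\ge c_1$, and $n\ge c_1(s+N)\log(mN)$. Consider the unconstrained instances satisfying A1 and A2. The least worst-case number of evaluations with which a randomized algorithm can find an $(\epsilon,\delta)$-weakly critical point with probability at least $2/3$ is*
$$\Theta\big(m+\sqrt{m(m-q)}\;L\Delta\epsilon^{-2}\big).$$
*The same holds for $(\epsilon,\delta)$-strongly critical points.*

*Proof.* Both notions follow from $(\epsilon,\delta_*)$-strong criticality, and both imply $(\epsilon,\epsilon^2/L)$-weak criticality. Apply Theorem 3.1, Theorem 5.1 with $\kappa=s$, and (1). □

**Remark.** Properties (a) and (b) hold on neighborhoods, so Theorem 5.1 remains true if an evaluation returns derivatives of all orders. Lemma 5.2 gives a single direction for all nearly active pieces. Hence the theorem also holds if one only asks for a convex combination of the gradients $\nabla F_C(x)$, $C\in I_{\epsilon^2/L}(x)$, with norm at most $\epsilon$.

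### 5.3 The case of convex functions

We now make the functions convex by adding a quadratic, and use further trimmed terms to cancel it approximately in the objective.

**Theorem 5.2.** *There are absolute constants $c_3,c_4>0$ with the following property. Let $N\ge c_3$ and $n\ge s\ge c_3N\log^2m$. Suppose that an algorithm returns an $(\epsilon,0)$-weakly critical point with probability at least $1/2$ on every unconstrained instance with convex $f_i$ satisfying A1 and A2. Then, in the worst case, it makes at least $c_4s^{3/2}q^{-1/2}N$ evaluations. In particular, if $s\ge\vartheta m$, it makes at least $c_4\vartheta^{3/2}mN$.*

*Proof.* Use Setting II, with $k\le s/h_0$ to be chosen and with $K=\sqrt{q/k}$ or $K=T=1$. By Lemma 5.1, there is an absolute constant $\mu\ge1$ that bounds the norms of the Hessians of $U$ and $U\pm\frac q{2k}e_i$.

For a coordinate $x_j$ in a block of dimension $d$, put $w_j=1/(32\mu\sqrt d)$. Let $n_j$ be the least integer with $n_jw_j\ge k^{-1/2}$ in the block $y$, and with $n_jw_j\ge12\Gamma K$ in the blocks $z_t$. Let $\mathcal B$ be the box $\{x\mid |x_j|\le n_jw_j\text{ for all }j\}$. List as $g_1,\dots,g_{\bar p}$ the functions
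$$\frac{e_i}{2k}\quad(i\in[p])\qquad\text{and}\qquad\frac{\mu w_j}2(x_j-lw_j)\quad(\text{all }j,\ \ l\in\mathbb Z,\ |l|\le n_j).$$
When $KT\le N$, their number satisfies
$$\bar p=O(k+KTd_2^{3/2})\le c_5(k+N\log^2m)$$
for an absolute constant $c_5\ge h_0$. Take $k=\lfloor s/(2c_5)\rfloor$. For $c_3$ large enough, $k\ge1$ and $\bar p\le s$. The number of variables used is at most $\bar p\le n$.

Let $f=U-E/(2k)+\frac\mu2\|x\|^2$. The instance consists of the $2\bar p$ functions $f\pm qg_a$ and $m-2\bar p$ copies of $f$. It is admissible, and its functions are convex with $2\mu$-Lipschitz gradients. Since $\bar p\le\min\{q,o\}$, an active set contains every function with value below $f(x)$ and none with value above. Therefore
$$F=f-\sum_a|g_a|=G+\sum_j\Xi_j(x_j),\qquad\Xi_j(\xi)=\frac\mu2\Big(\xi^2-w_j\sum_{|l|\le n_j}|\xi-lw_j|\Big).$$

Between consecutive breakpoints $lw_j$ and $(l+1)w_j$, we have $\Xi_j'(\xi)=\mu\big(\xi-(l+\frac12)w_j\big)$. The same formula holds on the two outer rays, with $l=n_j$ and $l=-n_j-1$. Thus $\Xi_j\ge\Xi_j(0)-\mu w_j^2/8$, and (8) gives $F(0)-\inf F=O(KT)$.

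For $C\in I_0(x)$, we have $\nabla F_C=\nabla f-\sum_a\eta_a\nabla g_a$, where $\eta_a=\operatorname{sign}g_a(x)$ if $g_a(x)\ne0$, and $\eta_a\in\{-1,0,1\}$ otherwise. Consequently,
$$\nabla F_C(x)=\gamma+\mu\big(x-P_{\mathcal B}(x)\big)+\gamma',$$
where $\gamma$ is a convex combination of gradients $\nabla G_W(x)$ with $G_W(x)=G(x)$, and $|\gamma'_j|\le\mu w_j/2$. Each block of $\gamma'$ has norm at most $1/64$.

Suppose that $\zeta_T(x)<0$, and let $v$ be the direction constructed in the proof of Lemma 5.2. We claim that $v^T(x-P_{\mathcal B}(x))\ge0$. If $v$ is a positive multiple of $y-y_t$ or of $z_t$, this is the projection inequality, because $y_t$ and $0$ lie in the corresponding factors of $\mathcal B$. If $v=-u_t$, then $\|z_t\|<12\Gamma K$, so that block of $x-P_{\mathcal B}(x)$ vanishes. Hence
$$\|\nabla F_C(x)\|\ge\tfrac1{32}-\tfrac1{64}=\tfrac1{64}\qquad\text{for all }C\in I_0(x).$$

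Scale the instance and choose $K$ and $T$ as in the proof of Theorem 5.1, so that (11) holds with a new absolute constant $c_0$. By Lemma 5.3, more than $kh_0T/440$ evaluations are needed. Since $k$ is of order $s$, the result follows. □

## 6 Conclusions

For functions with Lipschitz gradients, we determined up to constants the dimension-free number of evaluations needed to find approximate critical points of the LOVO problem, for every $1\le q<m$. Discarding $o$ outliers multiplies the leading term of the smooth finite-sum complexity by $\sqrt o$, and weak and strong criticality cost the same.

Three questions remain open. First, our bounds do not match when there are few variables. For $q$ and $o$ proportional to $m$ and $2c_1N\log(mN)\le n\le m$, the coefficient of $N$ lies between $\sqrt{mn}$ and $m^{3/4}n^{1/4}$, up to logarithms. Second, we do not know whether the optimal count for $\delta=0$ can be attained for all $q$ with polynomial work per iteration. Third, the case of convex functions with few outliers is not settled.
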